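# Global Convergence and the Sharp Training Time of the Fisher Neural Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher neural sampler fits a generator to an un-normalized density by minimizing a Stein discrepancy with an $L^2$ discriminator. We determine when its ideal training dynamics converge, and how slow they can be. They converge from every initial density whenever the Langevin generator of the target has discrete spectrum, which includes all finite Gaussian mixtures. Over targets with log-Sobolev constant one and initial Fisher divergence at most $E$, the worst-case error at time $t$ is $(1+o(1))\min\{1,E/(4\log t)\}$. Training can therefore take exponential time on unimodal targets where Langevin dynamics needs logarithmic time. Annealing removes this obstruction. We prove a dimension-free polynomial bound for annealed training, which remains valid with an inexact discriminator and generator.

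## 1 Introduction

A neural sampler is a map that turns noise into independent samples from a target $q$, where $q$ is known only up to a constant. Hu et al. (2018) proposed to train such a map against a Stein discriminator. For their Fisher neural sampler (Fisher-NS), they showed that the optimal discriminator makes the loss a multiple of the Fisher divergence. Their ideal scheme alternates optimal discrimination with a small generator step, and is to be repeated until it converges globally. They also reported that their samplers escape local traps better than established methods do.

Whether the scheme converges was left open. In continuous time it is a fourth-order equation with no maximum principle, and its objective is not displacement convex. On $\mathbb R^d$, the convergence theorems we know of require a strongly log-concave target (Gianazza et al., 2009; Matthes et al., 2009).

We analyze the scheme without any convexity assumption. Our contributions are:

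- **Global convergence.** Ideal training converges from every initial density if the Langevin generator has discrete spectrum. A spectral gap alone is not enough, because mass can escape to infinity.
- **The sharp training time.** Under a log-Sobolev inequality with constant one, reaching error $\varepsilon$ from Fisher divergence $E$ takes time $\exp((1+o(1))E/(4\varepsilon))$ in the worst case. The upper bound is dimension-free and the constant $4$ is exact. The cause is that every strict local minimum of $|\nabla\log q|$ away from the global modes is a trap at low temperature.
- **Polynomial time by annealing.** Along a path of targets of length $\Lambda$ with spectral gap $\gamma$, time $O(\Lambda^2/(\gamma^2\varepsilon))$ suffices. Errors of the two networks enter additively and are measured under the generator's own distribution. The theorem also covers the eight-Gaussian target of Hu et al., with no dependence on its very small spectral gap.

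Section 2 fixes notation. Sections 3 and 4 treat direct and annealed training, and Section 5 reviews related work. All proofs are in the supplementary material.

## 2 Background

**The Langevin generator.** Throughout, $q\propto e^{-V}$ is a probability density on $\mathbb R^d$ with $V\in C^\infty$, and $S_p=\nabla\log p$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ for the inner product of $L^2(q)$ and the norm of $L^r(q)$, and $\Pi f=\int f\,dq$. The operator $L=\Delta-\nabla V\cdot\nabla$ is self-adjoint on $L^2(q)$. Its form domain is $H^1(q)$, in which $C_c^\infty$ is dense, and its kernel consists of the constants. The semigroup $P_t=e^{tL}$ is Markov (Bakry et al., 2014, Chapter 3).

**Fisher divergence and error.** For a density $p$, put $h=\sqrt{p/q}$ and define
$$F(p\|q)=4\int|\nabla h|^2dq,\qquad A(p,q)=\int\sqrt{pq}\,dx=\Pi h,$$
$$\operatorname{err}(p,q)=1-A(p,q)^2=\|h-\Pi h\|_2^2 .$$
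Thus $F(p\|q)=\mathbb E_p|S_p-S_q|^2$, and $1-A$ is the squared Hellinger distance. We have $\mathrm{TV}^2\le\operatorname{err}\le\min\{2(1-A),\mathrm{KL}(p\|q)\}$.

**Functional inequalities.** The target has *spectral gap* $\gamma>0$ if $\gamma\|f-\Pi f\|_2^2\le\int|\nabla f|^2dq$ for all $f\in H^1(q)$. It satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(p\|q)\le F(p\|q)/(2\alpha)$ for all $p$, and this implies a gap $\gamma=\alpha$. It has *discrete spectrum* if the embedding $H^1(q)\subset L^2(q)$ is compact. Discrete spectrum follows from any log-Sobolev inequality, and it implies a positive gap.

**Schrödinger form.** Let $\phi=\sqrt q$ and $\psi=\sqrt p$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(dx)$. Multiplication by $\phi$ carries $-L$ to
$$H=-\Delta+U,\qquad U=\tfrac14|\nabla V|^2-\tfrac12\Delta V .$$
Then $H\phi=0$ and $F(p\|q)=4(\psi,H\psi)$. The spectrum is discrete if $U\to\infty$ at infinity. This holds for every finite mixture of nondegenerate Gaussians $q_i$, since then $U\ge\frac14\min_i|S_{q_i}|^2-C$.

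## 3 Direct training of the Fisher neural sampler

### 3.1 Methodology

Fisher-NS maximizes $\mathbb E_p w_f$ over discriminators $f$, where
$$w_f=S_q\cdot f+\operatorname{div}f-\tfrac12|f|^2 .$$
We have set the penalty parameter to $1/2$; other values only rescale time. Hu et al. (2018) show that the maximizer is $f^*=S_q-S_p$ and the maximum is $F(p\|q)/2$. Substituting $f^*$ gives $w^*:=w_{f^*}=-2Lh/h$.

An unrestricted generator $G$, following the gradient in $L^2$ of the noise distribution, moves by $\partial_tG(z)=-\nabla w^*(G(z))$. Its law solves $\partial_tp=\operatorname{div}(p\nabla w^*)$, the Wasserstein gradient flow of $F/2$. In terms of $h$, this is
$$\partial_th=-L^2h+\frac{(Lh)^2}{h}.\tag{1}$$

Solutions need not be assumed positive. We adapt the one-sided formulation of Matthes, Savaré and Schlichting (2026), and interpret $b^2/a$ as $\sup_{g\in\mathbb R}(2gb-g^2a)$ for $a\ge0$.

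**Definition.** A continuous curve $t\mapsto h_t\ge0$ in $L^2(q)$ is a *supersolution* if, for every $\nu>0$ and $s<t$, the curve $k=P_\nu h$ satisfies
$$k_t-k_s+\int_s^tL^2k_r\,dr\ \ge\ \int_s^t\frac{(Lk_r)^2}{k_r}\,dr\qquad q\text{-a.e.}\tag{2}$$
If also $\|h_t\|_2=1$ for all $t$, we call $p_t=h_t^2q$ a *Fisher flow*.

**Theorem 1.** *For every target and every probability density $p_0$, there is exactly one Fisher flow starting at $p_0$. Moreover:*

1. *$A(p_t,p'_t)$ is nondecreasing for any two Fisher flows. In particular, $\operatorname{err}(p_t,q)$ is nonincreasing.*
2. *$F(p_t\|q)$ is nonincreasing.*
3. *If $F(p_0\|q)<\infty$, the flow solves the gradient flow equation weakly: for $\zeta\in C_c^\infty$,*
$$\frac d{dt}\mathbb E_{p_t}\zeta=\int\big(4\nabla^2\zeta(\nabla h_t,\nabla h_t)-h_t^2L^2\zeta\big)\,dq .$$
4. *Any positive solution of (1) in $C^1([0,T];L^2(q))\cap C([0,T];\operatorname{dom}L^2)$ with $h_0^2q=p_0$ coincides with the flow on $[0,T]$.*

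### 3.2 Global convergence

**Theorem 2.** *(a) If $q$ has discrete spectrum, then $\operatorname{err}(p_t,q)\to0$ for every initial density $p_0$.*

*(b) There is a target on $\mathbb R$ with a positive spectral gap and the following property. For every $\varepsilon>0$, some Gaussian $p_0$ has $\operatorname{err}(p_t,q)\ge1-\varepsilon$ for all $t\ge0$.*

The target in (b) has tails proportional to $e^{-|x|}/|x|$. Its score decreases slightly in magnitude towards infinity, and the sampler follows this decrease forever.

### 3.3 Local traps

Let $V$ be bounded below, and put $q_\beta\propto e^{-\beta V}$ for $\beta\ge1$ and $W=|\nabla V|^2/4$. Let $x_*$ be a point with $V(x_*)>\inf V$. Suppose it has a bounded connected open neighborhood $\Omega$ such that $W>W(x_*)$ on $\overline\Omega\setminus\{x_*\}$. Define the Agmon distance from $x_*$ and the barrier by
$$\rho(x)=\inf_{\text{paths from }x_*\text{ to }x}\int\big(W-W(x_*)\big)_+^{1/2}\,|dy|,\qquad B=\min_{\partial\Omega}\rho>0 .$$

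**Theorem 3.** *Fix $0<B'<B$. There is $c>0$ such that, for all large $\beta$, some $0\le\chi_\beta\in C_c^\infty(\Omega)$ with $\|\chi_\beta\|=1$ satisfies*
$$(\chi_\beta,\sqrt{q_\beta})\le e^{-c\beta},\qquad F(\chi_\beta^2\|q_\beta)=4\beta^2W(x_*)+O(\beta),\qquad\int\chi_\beta\,dx\ge c\beta^{-d/4},$$
*and every Fisher flow with target $q_\beta$ satisfies*
$$\operatorname{err}(p_t,q_\beta)^{1/2}\ \ge\ (\sqrt{p_0},\chi_\beta)-te^{-\beta B'}-e^{-c\beta}.\tag{3}$$

**Remark.** Isolated saddle points and local maxima of $V$ are such points $x_*$. So are shoulders, where $|\nabla V|$ has a positive strict local minimum. No special initialization is needed. If $p_0$ is a fixed density bounded below on $\Omega$, then (3) keeps the error above a constant times $\beta^{-d/2}$ until time $e^{\beta B''}$, for any $B''<B$.

### 3.4 The sharp rate

Let $\operatorname{Err}(E,t)$ be the supremum of $\operatorname{err}(p_t,q)$ over all dimensions, all targets satisfying $\mathrm{LSI}(1)$, and all $p_0$ with $F(p_0\|q)\le E$.

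**Theorem 4.** *(a) If $q$ satisfies $\mathrm{LSI}(\alpha)$ and $F(p_0\|q)\le E$, then for all $t>0$ and $M\ge2$,*
$$\operatorname{err}(p_t,q)\le\Big(\frac{8M}{\alpha^2t}\Big)^{2/3}+\frac{E}{2\alpha(2\log M-1)} .$$

*(b) Fix $E_0>0$. As $t\to\infty$, uniformly in $E\ge E_0$,*
$$\operatorname{Err}(E,t)=(1+o(1))\min\Big\{1,\ \frac{E}{4\log t}\Big\}.$$
*The lower bound already holds over symmetric unimodal targets on $\mathbb R$.*

**Fisher-NS vs. Langevin dynamics.** By Theorem 4, the worst-case time to reach error $\varepsilon$ is $\exp((1+o(1))E/(4\varepsilon))$. This holds as $E\to\infty$ with $\varepsilon\in(0,1)$ fixed, and as $\varepsilon\to0$ with $E$ fixed. On the same class, Langevin dynamics has error at most $\frac E2e^{-2t}$, so it needs time at most $\frac12\log(E/2\varepsilon)$. The slowness is not due to rough potentials: a sufficiently large fixed bound on $|V''|$ changes only the constant in the lower bound.

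## 4 Annealed Fisher neural sampler

### 4.1 Methodology

We now train on a sequence of targets $q_0,\dots,q_N=q$. Only their scores are used.

> **Algorithm 1: Annealed Fisher-NS**
>
> 1. **Input:** targets $q_0,\dots,q_N$, mean durations $\tau_0,\dots,\tau_{N-1}$, and a generator with law $p_0$.
> 2. **For** $j=0,\dots,N-1$: draw an independent exponential time $T_j$ with mean $\tau_j$, and train the current generator on $q_j$ for time $T_j$.
> 3. **Output** the final generator. Its law is denoted by $\hat p$.

A stage may follow the Fisher flow, in which case we set $\xi_t=0$. It may also be inexact. Suppose the discriminator at time $t$ is $f_t$ and the samples move with velocity
$$v=-\nabla w+\mathbf e,\qquad w=w_{f_t}.$$
Here $\mathbf e$ is the difference between the generator's actual motion and the ideal step against $f_t$. The *defect* is
$$\xi_t=\tfrac18\|w-w^*\|_{L^4(p_t)}^2+\tfrac12\|\mathbf e\|_{L^4(p_t)}^{4/3}.$$

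For an inexact stage with current target $q$, we assume the following regularity. The functions $p_t>0$, $w$ and $v$ are smooth, $\partial_tp+\operatorname{div}(pv)=0$, and $h_t\in\operatorname{dom}L$. The norms $\|h\|_{H^1(q)}$, $\|w\|_{H^1(q)}$, $\|v\|_{L^2(p)}$ and $\|v\|_{L^2(q)}$ are locally bounded in time. Each stage defines a trajectory for all $t\ge0$. This trajectory may depend on earlier stages, but it is independent of $T_j$.

### 4.2 Error bound

Let $L_j$ be the Langevin generator of $q_j$, and put
$$g_j=\sqrt{q_{j+1}/q_j},\qquad c_j=A(q_j,q_{j+1}),\qquad\delta_j=\|g_j-1\|_{L^4(q_j)},$$
$$\kappa_j=\inf\big\{\|u\|_{L^4(q_j)}:\ u\in\operatorname{dom}L_j,\ -L_ju=g_j-c_j\big\}.$$

**Theorem 5.** *With $T=\sum_jT_j$, the output of Algorithm 1 satisfies*
$$\mathbb E\big[1-A(\hat p,q)\big]\le1-A(p_0,q_0)+\sum_{j=0}^{N-1}\Big(1-c_j+\frac{\kappa_j^2}{\tau_j}\Big)+\mathbb E\int_0^T\xi_t\,dt .$$
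*If $q_j$ has spectral gap $\gamma_j$ and $\tau_j=16/\gamma_j^2$, then the $j$-th summand is at most $\delta_j^2$.*

**Remark.** Suppose $p_0=q_0$, every $q_j$ has gap $\gamma$, and $\delta_j\le\Lambda/N$. Then $N=\lceil\Lambda^2/\varepsilon\rceil$ stages give
$$\mathbb E[1-A(\hat p,q)]\le\varepsilon+\mathbb E\int_0^T\xi_t\,dt,\qquad\mathbb ET=16N/\gamma^2 .$$
The dimension does not appear explicitly, and defects are not amplified over time. Note that $w-w^*$ involves the divergence of $f_t-f^*$, so a small defect asks for more than $L^2$ accuracy of the discriminator.

### 4.3 Two examples

**Corollary 6.** *(a) Let $\Gamma$ be a finite group of orthogonal matrices, and let $q=|\Gamma|^{-1}\sum_{Q\in\Gamma}\mathcal N(Qa,I)$. Take $p_0=\mathcal N(0,I)$, $\tau_j=16$, $N\ge|a|$, and*
$$q_j(x)\propto q(s_jx)\,e^{-(1-s_j^2)|x|^2/2},\qquad s_j=j/N .$$
*Then, for a universal constant $C$,*
$$\mathbb E\operatorname{err}(\hat p,q)\le C|a|^2/N+2\,\mathbb E\int_0^T\xi_t\,dt .$$

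*(b) There are a unimodal potential $V$ on $\mathbb R$ and constants $\beta_0,c,C>0$ such that the following holds for $p_0=q_{\beta_0}$ and all large $\beta$. Direct training on $q_\beta$ has error at least $c\beta^{-1/2}$ until time $e^{c\beta}$. For each $\varepsilon\in(0,1)$, exact annealed training has expected error at most $\varepsilon$ after expected time at most $C\varepsilon^{-1}\log\beta$.*

Part (a) includes the eight Gaussians on a circle used by Hu et al. (2018). It gives training time $O(|a|^2/\varepsilon)$ in any dimension and for any number of modes. The defects need not respect the symmetry.

## 5 Related work

Equation (1) is the quantum drift-diffusion equation. For constant $V$ it is the Derrida–Lebowitz–Speer–Spohn equation. Gianazza et al. (2009) constructed weak solutions as Wasserstein gradient flows and proved exponential convergence for uniformly convex $V$. Matthes et al. (2009) and Maas and Matthes (2016) developed this approach for related equations and for a discretization.

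Monotonicity in the variable $\sqrt p$ goes back to Jüngel and Pinnau (2000), and Fischer (2013) used it to prove uniqueness. The closest work to Theorem 1 is that of Matthes, Savaré and Schlichting (2026), who treat the equation without potential on bounded convex domains. The description by norm-preserving supersolutions, the use of Jensen's inequality for the heat semigroup, the comparison with test functions, and the growth of $\int\sqrt p$ all appear there. Theorem 1 carries these ideas to arbitrary targets on $\mathbb R^d$, with a different construction. Our main contributions are Theorems 2–5.

Wenliang and Kanagawa (2020) explained why score-based objectives are insensitive to the weights of separated modes. Our lower bound concerns another mechanism, which occurs for unimodal targets. Korba et al. (2021) found spurious stationary configurations for kernel Stein discrepancy descent and used annealing in experiments. Di Gesù and Mariani (2017) identified the role of the critical points of $V$ in the low-temperature expansion of the Fisher information functional. Theorem 3 concerns its gradient flow, and uses the localization estimates of Agmon (1982) and Helffer and Sjöstrand (1984). The proof of Theorem 2(b) follows the integrable-residual method of Cook (1957).

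Guarantees for annealed Langevin and diffusion samplers were given by Guo et al. (2025) and Halmos and Hanin (2026). Theorem 5 is an analogue for adversarial Stein training. The log-Sobolev constants in Theorem 4(b) come from a theorem of Chewi and Stromme (2024).

## 6 Conclusion

Ideal Fisher-NS training converges globally for every target with discrete spectrum. Its exact worst-case rate under a log-Sobolev inequality is logarithmic, and annealing along a suitable path gives a polynomial guarantee. These results concern population dynamics in continuous time. Theorem 5 accounts for inexact networks through the defect, but we do not prove that a particular architecture, batch size or step size makes the defect small.

---

# Supplementary Materials

## S.1 Proof of Theorem 1

**Lemma S1.** *Let $h,h'$ be supersolutions, let $k=P_\nu h$ and $k'=P_\nu h'$, and let $\zeta\ge0$ be bounded and measurable. Then*
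$$\langle\zeta k_t,k'_t\rangle-\langle\zeta k_s,k'_s\rangle\ge\int_s^t\Big(2\langle\zeta Lk,Lk'\rangle-\langle\zeta k',L^2k\rangle-\langle\zeta k,L^2k'\rangle\Big)dr .$$
*In particular, $\langle h_t,h'_t\rangle$ is nondecreasing.*

*Proof.* Partition $[s,t]$, and write the increment over $[t_i,t_{i+1}]$ as
$$\langle k_{t_{i+1}}-k_{t_i},\zeta k'_{t_i}\rangle+\langle\zeta k_{t_{i+1}},k'_{t_{i+1}}-k'_{t_i}\rangle .$$
Apply (2) to both terms, sum, and let the mesh tend to zero. The terms containing $L^2$ converge by continuity.

For measurable $G\ge0$, the map $f\mapsto\int fG\,dq$ is lower semicontinuous on the nonnegative cone of $L^2(q)$. By Fatou's lemma, the lower limit of the remaining terms is at least
$$\int_s^t\!\!\int\zeta\Big(k'\frac{(Lk)^2}{k}+k\frac{(Lk')^2}{k'}\Big)dq\,dr\ \ge\ 2\int_s^t\langle\zeta Lk,Lk'\rangle\,dr .$$
This proves the inequality. For $\zeta=1$ its right side vanishes, and we let $\nu\to0$. ∎

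*Proof of Theorem 1.* For two flows, $\|h_t-h'_t\|_2^2=2-2\langle h_t,h'_t\rangle$. Lemma S1 therefore gives uniqueness and item 1, since $h\equiv1$ is a flow.

**Step 1: a bounded approximation.** For $\delta\in(0,1)$, set
$$K=(1-\delta^2)P_\delta+\delta^2\Pi,\qquad L_\delta=(K-I)/\delta .$$
Then $L_\delta=-\ell_\delta(-L)$, where $\ell_\delta(0)=0$ and
$$\ell_\delta(\lambda)=\frac{1-e^{-\delta\lambda}}{\delta}+\delta e^{-\delta\lambda}\le\lambda+\delta\qquad(\lambda>0).$$
Take $u_0=c+\zeta$ with $c>0$, $0\le\zeta\in C_c^\infty$ and $\|u_0\|_2=1$. Consider
$$\partial_tu=-L_\delta^2u+\frac{(L_\delta u)^2}{u}=\delta^{-2}\Big(\frac{(Ku)^2}{u}-K^2u\Big).\tag{4}$$
The right side is locally Lipschitz on the open set $\{\operatorname{ess\,inf}u>0\}$ of $L^\infty$, so a local solution exists.

For any two solutions,
$$\frac d{dt}\langle u,u'\rangle=\int uu'\Big(\frac{L_\delta u}{u}-\frac{L_\delta u'}{u'}\Big)^2dq\ge0 .$$
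Taking $u'=u$ shows that $\|u\|_2$ is constant, so distances between solutions do not increase. Taking $u'=1$ shows that $\Pi u$ is nondecreasing. Taking $u'$ to be a time shift of $u$ shows that $\|\partial_tu\|_2$ is nonincreasing.

The solution is global. Indeed, $\partial_tu^2\le2\delta^{-2}\|u\|_\infty^2$, so on any bounded time interval $u\le b$ for some finite $b$. Also $Ku\ge\delta^2\Pi u_0=:a>0$. Hence $\partial_tu>0$ wherever $u<a^2/b$, and $u$ stays bounded away from zero.

Write $\langle f,Kf'\rangle=\iint f(x)f'(y)\,J(dx,dy)$, with $J$ a symmetric probability measure. With $g=L_\delta u/u$, equation (4) gives
$$\begin{aligned}\frac d{dt}\langle u,-L_\delta u\rangle&=2\langle gu,L_\delta(gu)\rangle-2\langle g^2u,L_\delta u\rangle\\&=-\frac1\delta\iint(g(x)-g(y))^2u(x)u(y)\,dJ\le0 .\end{aligned}\tag{5}$$

**Step 2: the limit.** We have
$$\|L_\delta u_0\|_\infty\le\|Lu_0\|_\infty+\|u_0\|_\infty,\qquad\|L_\delta^2u_0\|_2\le\|(I-L)^2u_0\|_2 .$$
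So the solutions $u^\delta$ are Lipschitz curves in $L^2(q)$, uniformly in $\delta$. Along a sequence $\delta\to0$, we get $u^\delta_t\rightharpoonup h_t$ for every $t$. The limit is Lipschitz and nonnegative, and $\|h_t\|_2\le1$.

By Cauchy–Schwarz, $P_\nu(f^2/u)\ge(P_\nu f)^2/P_\nu u$. Since $P_\nu$ commutes with $L_\delta$, the curve $P_\nu u^\delta$ satisfies (2) with $L_\delta$ in place of $L$. By the spectral theorem, $L_\delta^iP_\nu\to L^iP_\nu$ strongly and with bounded norms, for $i=1,2$. These operators are self-adjoint, so $L_\delta^iP_\nu u_t^\delta\rightharpoonup L^iP_\nu h_t$.

Pair the inequality with a bounded $\chi\ge0$. Its left side converges. Its right side is the supremum, over bounded measurable $g$, of
$$\int_s^t\!\!\int\chi\big(2g\,L_\delta P_\nu u^\delta-g^2P_\nu u^\delta\big)\,dq\,dr,$$
and each of these expressions converges. Thus $h$ is a supersolution. Lemma S1 with $h'=h$ gives $\|h_t\|_2\ge\|h_0\|_2=1$, so $h$ is a flow.

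The chosen initial data are dense among nonnegative unit vectors of $L^2(q)$. By item 1, convergent initial data give uniformly convergent flows. The limit satisfies (2) by the argument just given. This proves existence in general.

**Step 3: item 2.** For $\delta<\delta_0$ we have $\ell_\delta(\lambda)\ge(1-e^{-\delta_0\lambda})/\delta_0$. By (5) and weak lower semicontinuity,
$$\delta_0^{-1}\langle h_t,(I-P_{\delta_0})h_t\rangle\le\int|\nabla u_0|^2dq .$$
Letting $\delta_0\to0$ gives $F(p_t\|q)\le F(p_0\|q)$ for the data of Step 1. Every nonnegative unit vector in $H^1(q)$ is an $H^1(q)$ limit of such data, so lower semicontinuity extends the bound to all $p_0$. By uniqueness we may restart at any time.

**Step 4: items 3 and 4.** For $\zeta\in C_c^\infty$, integration by parts gives
$$\begin{aligned}2\langle\zeta Lk,Lk\rangle-2\langle\zeta k,L^2k\rangle&=-2\langle Lk,\,2\nabla\zeta\cdot\nabla k+kL\zeta\rangle\\&=\int\big(4\nabla^2\zeta(\nabla k,\nabla k)-k^2L^2\zeta\big)dq .\end{aligned}$$
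Apply Lemma S1 with $h'=h$ and the two weights $\|\zeta\|_\infty\pm\zeta$. Let $\nu\to0$, using $P_\nu h_r\to h_r$ in $H^1(q)$ and the bound in item 2. The constant part of the weight contributes nothing, because $\|h_t\|_2=1$. The two resulting inequalities are opposite, which proves item 3.

A solution as in item 4 has constant norm. It satisfies (2) on $[0,T]$ by the Cauchy–Schwarz inequality for $P_\nu$. Uniqueness finishes the proof. ∎

## S.2 Two estimates along the flow

For $h\in L^2(q)$, define
$$R(h)=\sup\{\langle h,Lu\rangle:\ u\in\operatorname{dom}L,\ \|u\|_4\le1\}.$$
For $0\le h\in\operatorname{dom}L$, define $D(h)=\int(Lh)^2/h\,dq$.

**Lemma S2.**

1. *If $0\le h\in\operatorname{dom}L$ and $\|h\|_2\le1$, then $R(h)^2\le D(h)$.*
2. *Every Fisher flow satisfies $A(p_t,q)-A(p_s,q)\ge\int_s^tR(h_r)^2dr$.*
3. *Suppose $q$ has gap $\gamma$. For each $g\in L^4(q)$ there is $u\in\operatorname{dom}L$ with $-Lu=g-\Pi g$ and $\|u\|_4\le\sqrt8\,\|g\|_4/\gamma$. Consequently, $\|h-\Pi h\|_{4/3}\le\sqrt8\,R(h)/\gamma$.*

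*Proof.* For item 1, Cauchy–Schwarz gives
$$\langle Lh,u\rangle^2\le D(h)\int hu^2dq\le D(h)\|u\|_4^2 .$$

For item 2, integrate (2) against $q$. Since $\Pi L^2k=0$ and $\Pi k=\Pi h$, we obtain
$$A(p_t,q)-A(p_s,q)\ge\int_s^tR(P_\nu h_r)^2dr .$$
The function $R$ is lower semicontinuous on $L^2(q)$, so Fatou's lemma applies as $\nu\to0$.

For item 3, the operator $P_t-\Pi$ has norm at most $e^{-\gamma t}$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin, its norm on $L^4$ is at most $\sqrt2e^{-\gamma t/2}$. Take $u=\int_0^\infty(P_t-\Pi)g\,dt$. The last claim follows by duality from $\langle h-\Pi h,g\rangle=-\langle h,Lu\rangle$. ∎

**Lemma S3.** *Let $\psi_t=\sqrt{p_t}$ for a Fisher flow.*

1. *If $0\le\chi\in C_c^\infty$ and $\mu\in\mathbb R$, then $(\psi_t,\chi)\ge(\psi_0,\chi)-t\|(H-\mu)^2\chi\|$.*
2. *Let $\chi_t>0$ be a $C^1$ curve in $L^2(dx)$ with values in $\operatorname{dom}H^2$. Suppose $H^2\chi_t$ and $(H\chi_t)^2/\chi_t$ are continuous in $L^2(dx)$. Then*
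$$(\psi_t,\chi_t)\ge(\psi_0,\chi_0)-\int_0^t\|Z_r\|\,dr,\qquad Z=\partial_t\chi+H^2\chi-\frac{(H\chi)^2}{\chi}.$$

*Proof.* Multiply (2) by $\phi$ to write it in terms of $H$. Bound its right side below using $b^2/a\ge2gb-g^2a$. Pair with a fixed $\chi\ge0$ and let $\nu\to0$. This gives
$$(\psi_t-\psi_s,\chi)\ge\int_s^t\big(\psi_r,\,-H^2\chi+2H(g\chi)-g^2\chi\big)dr$$
whenever $\chi\in\operatorname{dom}H^2$, $g\chi\in\operatorname{dom}H$ and $g^2\chi\in L^2(dx)$.

The choice $g=\mu$ proves item 1. The choice $g=H\chi/\chi$ makes the integrand $(\psi_r,H^2\chi-(H\chi)^2/\chi)$. Use this on each interval of a partition, with $\chi$ frozen at the left endpoint. Add the increments $(\psi_{t_{i+1}},\chi_{t_{i+1}}-\chi_{t_i})$ and refine the partition. This proves item 2. ∎

## S.3 Proof of Theorem 2

**(a)** Suppose first that $F(p_0\|q)<\infty$. By Lemma S2, $\int_0^\infty R(h_t)^2dt\le1$. Hence there are $t_n\to\infty$ with $\|h_{t_n}-\Pi h_{t_n}\|_{4/3}\to0$.

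The sequence $h_{t_n}$ is bounded in $H^1(q)$, so a subsequence converges in $L^2(q)$. Its limit must be constant. Thus the error tends to zero along that subsequence, and then along all times by monotonicity.

For general $p_0$, choose a nonnegative unit vector $h'_0\in H^1(q)$ close to $h_0$. Then use $\|h_t-1\|_2\le\|h_0-h'_0\|_2+\|h'_t-1\|_2$.

**(b)** Let $V$ be smooth and even, with $V(x)=x+\log x$ for $x\ge1$. Then
$$U(x)=\frac14+\frac1{2x}+\frac3{4x^2}\qquad(x\ge1),$$
and $U$ and all its derivatives are bounded. The essential spectrum of $H$ is $[1/4,\infty)$ and $0$ is a simple eigenvalue, so $q$ has a gap.

Let $\chi_t^2$ be the density of $\mathcal N(a_t,\sigma_t^2)$, where $a_0\ge2$, $\sigma_0=1$, and
$$\dot a=-2U'(a),\qquad\dot\sigma=\sigma^{-3}-2U''(a)\sigma .$$
We have $\dot a\ge a^{-2}$ and $U''(a)>0$. With $s=a_0^3+3t$, it follows that
$$a\ge s^{1/3},\qquad\sigma^4\le1+4t\le2s .$$

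Put $y=x-a$, and let $\omega$ be $U$ minus its second-order Taylor polynomial at $a$. In general,
$$-H^2\chi+\frac{(H\chi)^2}\chi=\chi^{-1}\Big(\chi^2\Big(U-\frac{\chi''}\chi\Big)'\Big)' .$$
The equations for $a$ and $\sigma$ say that $\chi^2$ is transported by the affine velocity
$$-2U'(a)+\big(\sigma^{-4}-2U''(a)\big)y=-2\big(U-\omega-\chi''/\chi\big)' .$$
Therefore the residual in Lemma S3 is $Z=-2\omega'\chi'-\omega''\chi$.

On $x\ge a/2$ we have $|U'''|\le Ca^{-4}$. On $x<a/2$ we have $|\omega''|\le C$, $|\omega'|\le C|y|$ and $2|y|/a>1$. So everywhere
$$|\omega''|+|\omega'|/|y|\le C\big(a^{-4}|y|+(|y|/a)^{13}\big).$$
Since $\chi'=-y\chi/(2\sigma^2)$, the Gaussian moment bounds give
$$\|Z_t\|\le C\big(\sigma a^{-4}+(\sigma/a)^{13}\big)\le Cs^{-13/12}.$$

Start the flow at $p_0=\chi_0^2$. Lemma S3 yields $(\psi_t,\chi_t)\ge1-Ca_0^{-1/4}$ for all $t$. Splitting the line at $a/2$ and using Chebyshev's inequality gives
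$$(\chi_t,\phi)\le q([a_0/2,\infty))^{1/2}+2\sigma/a .$$
Hence $A(p_t,q)\le\|\psi_t-\chi_t\|+(\chi_t,\phi)$ tends to zero as $a_0\to\infty$, uniformly in $t$. ∎

## S.4 Proof of Theorem 3

Here $H=-\Delta+U$ with $U=\beta^2W-\frac\beta2\Delta V$. Write $W_*=W(x_*)$. Let $u>0$ be the normalized Dirichlet ground state of $H$ in $\Omega$, with eigenvalue $\mu$.

On $\Omega$ we have $U\ge\beta^2W_*-C\beta$. Also $W-W_*=O(|x-x_*|^2)$, so a bump of width $\beta^{-1/2}$ at $x_*$ has energy at most $\beta^2W_*+C\beta$. Thus
$$\mu=\beta^2W_*+O(\beta).$$

**Decay.** The function $\rho$ is Lipschitz on $\overline\Omega$ and vanishes there only at $x_*$. It satisfies $|\nabla\rho|^2\le W-W_*$ a.e. in $\Omega$. Fix $\theta\in(0,1)$ and let $f=(1-\theta)\beta\rho$. Testing $(H-\mu)u=0$ against $e^{2f}u$ gives
$$\int_\Omega|\nabla(e^fu)|^2dx+\int_\Omega\big(U-\mu-|\nabla f|^2\big)e^{2f}u^2dx=0 .$$
The coefficient in the second integral is at least $\theta\beta^2(W-W_*)-C\beta$. For large $\beta$, this is at least $1$ on $\{\rho\ge\theta\}$. On $\{\rho<\theta\}$ it is at least $-C\beta$, and there $e^{2f}\le e^{2\theta\beta}$. Consequently, for every $\ell\ge\theta$,
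$$\|u\|_{L^2(\Omega\cap\{\rho\ge\ell\})}\le C\beta^{1/2}e^{\beta(\theta-(1-\theta)\ell)} .\tag{6}$$

**The test function.** Choose $\theta<B/2$ so small that $(1-\theta)(B-\theta)-\theta>B'$. Take $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, equal to $1$ near the compact set $\overline\Omega\cap\{\rho\le B-\theta\}\subset\Omega$. Put $\chi=\zeta u/\|\zeta u\|$. By (6), $\|\zeta u\|\to1$.

We have $(H-\mu)(\zeta u)=-2\nabla\zeta\cdot\nabla u-u\Delta\zeta$. So $(H-\mu)^2(\zeta u)$ is supported in $\operatorname{supp}\nabla\zeta$. It involves at most three derivatives of $u$, with coefficients of size $O(\beta^2)$.

The set $\operatorname{supp}\nabla\zeta$ is compact in $\Omega\cap\{\rho>B-\theta\}$. Interior elliptic estimates for $\Delta u=(U-\mu)u$ bound these derivatives in $L^2$ by a power of $\beta$ times $\|u\|_{L^2(\Omega\cap\{\rho>B-\theta\})}$. By (6), for large $\beta$,
$$\|(H-\mu)^2\chi\|\le e^{-\beta B'} .\tag{7}$$

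**Its properties.** By (7), $\|(H-\mu)\chi\|^2\le\|(H-\mu)^2\chi\|\le1$. Hence $(\chi,H\chi)=\mu+O(1)$, which gives the stated Fisher divergence.

It also gives $\|\nabla\chi\|^2\le C\beta$. Nash's inequality $\|\chi\|^{2+4/d}\le C\|\nabla\chi\|^2(\int\chi\,dx)^{4/d}$ then yields $\int\chi\,dx\ge c\beta^{-d/4}$.

Choose $\ell>0$ so small that $V$ exceeds $\inf V$ by a positive constant on $\Omega\cap\{\rho<\ell\}$. This set has exponentially small $q_\beta$-measure. By (6), applied with a sufficiently small $\theta$, the norm of $\chi$ outside this set is exponentially small too. Thus $(\chi,\phi)\le e^{-c\beta}$.

Finally, with $A=A(p_t,q_\beta)$,
$$(\psi_t,\chi)=A\,(\phi,\chi)+(\psi_t-A\phi,\chi)\le e^{-c\beta}+\operatorname{err}(p_t,q_\beta)^{1/2}.$$
Combining this with (7) and Lemma S3 proves (3). ∎

## S.5 Proof of Theorem 4

We use the following consequence of Theorem 1 of Chewi and Stromme (2024).

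**Lemma S4.** *Suppose $V\in C^2(\mathbb R^d)$ has a unique global minimizer, $V-\min V\le\frac12|\nabla V|^2$, and $\Delta V\le C(1+|\nabla V|^2)$. Then for each $\eta\in(0,1)$, the density $q_\beta\propto e^{-\beta V}$ satisfies $\mathrm{LSI}((1-\eta)\beta)$ for all large $\beta$.*

*Proof of Theorem 4.* **(a)** By Lemma S2, there is a time $s\le t$ at which $h=h_s$ satisfies
$$\|h-\Pi h\|_{4/3}^2\le\frac8{\alpha^2t}.$$
Recall that $0\le\Pi h\le1$. On $\{h\le M\}$,
$$(h-\Pi h)^2\le M^{2/3}|h-\Pi h|^{4/3}.$$
On $\{h>M\}$,
$$(h-\Pi h)^2\le h^2\le\frac{h^2\log h^2-h^2+1}{2\log M-1}.$$
The last numerator is nonnegative everywhere. Its integral is $\mathrm{KL}(p_s\|q)\le F(p_s\|q)/(2\alpha)\le E/(2\alpha)$. Adding the two contributions bounds $\operatorname{err}(p_s,q)$ as claimed, and $\operatorname{err}(p_t,q)\le\operatorname{err}(p_s,q)$.

**(b), upper bound.** Take $\alpha=1$ and $M=t/(\log t)^3$ in (a). This gives
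$$\operatorname{err}(p_t,q)\le\frac4{(\log t)^2}+(1+o(1))\frac E{4\log t}.$$
The first term is negligible uniformly in $E\ge E_0$, and the error never exceeds $1$.

**(b), construction of the target.** Fix $\eta\in(0,1/10)$. Choose a smooth function $b:(0,\infty)\to(0,\infty)$ such that
$$b(v)^2=4v/\eta^3\quad\text{for }|v-1|\ge\eta,\qquad b(v)>b(1)=\sqrt{2+2\eta}\quad\text{for }0<|v-1|\le\eta .$$
Define an even potential by $V(0)=0$ and
$$|x|=\int_0^{V(x)}\frac{dv}{b(v)} .$$
Then $V'=b(V)$ for $x>0$. The function $V$ is quadratic near $0$ and near each end of the line. Hence it is smooth, $V''$ is bounded, and $V(x)$ is comparable to $x^2$. The densities $q_\beta$ are symmetric and unimodal. Since $b(v)^2\ge2v$, Lemma S4 applies.

Let $x_*>0$ satisfy $V(x_*)=1$, and let $\Omega=\{x>0:\eta<V(x)<2\}$. The hypotheses of Theorem 3 hold, with $4W(x_*)=2+2\eta$. In the variable $v=V(x)$, the Agmon length element is
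$$\tfrac12\sqrt{1-b(1)^2/b(v)^2}\,dv .$$
On $[\eta,1-\eta]\cup[1+\eta,2]$ we have $b(1)/b(v)\le\eta$. Therefore
$$B\ge\tfrac12(1-2\eta)(1-\eta)\ge\tfrac12(1-3\eta).$$
We apply Theorem 3 with $B'=\frac12(1-4\eta)$.

**(b), lower bound.** Given a large $t$ and $E\ge E_0$, set
$$\beta=\frac{2\log t}{1-5\eta},\qquad\alpha=(1-\eta)\beta,\qquad m=\min\Big\{1,\ \frac{(1-\eta)E}{2(1+\eta)^2\beta}\Big\}.$$
Start the flow from
$$\psi_0=z^{-1}\big(\sqrt{1-m}\,\phi+\sqrt m\,\chi_\beta\big),$$
where the normalizing constant satisfies $1\le z^2\le1+e^{-c\beta}$. Because $H\phi=0$, for large $t$ we have
$$F(p_0\|q_\beta)=z^{-2}m\,F(\chi_\beta^2\|q_\beta)\le2m(1+\eta)^2\beta^2\le\alpha E .$$

Also $te^{-\beta B'}\le t^{-\eta}$. By (3), at every time $s\le t$,
$$\operatorname{err}(p_s,q_\beta)^{1/2}\ge\sqrt m/z-t^{-\eta}-e^{-c\beta}=(1-o(1))\sqrt m .$$
The last step is uniform in $E\ge E_0$, since $m\ge c'/\log t$ with $c'$ depending only on $E_0$ and $\eta$.

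Now dilate space by the factor $\sqrt\alpha$. The new target satisfies $\mathrm{LSI}(1)$ by Lemma S4, and the initial Fisher divergence is at most $E$. The error is unchanged. The generator $L$ is divided by $\alpha$, so time $t$ for the new flow corresponds to time $t/\alpha^2\le t$ for the old one. We conclude that
$$\operatorname{Err}(E,t)\ge(1-o(1))\,m\ge(1-o(1))\frac{(1-\eta)(1-5\eta)}{(1+\eta)^2}\min\Big\{1,\frac E{4\log t}\Big\}.$$
Since $\eta$ is arbitrary, the theorem follows. For fixed $\eta$, the second derivative of the dilated potential is bounded by $\|V''\|_\infty/(1-\eta)$, independently of $t$. ∎

## S.6 Proof of Theorem 5

**Lemma S5.** *During an exact or inexact stage with target $q$,*
$$A(p_t,q)-A(p_0,q)\ge\int_0^t\Big(\tfrac14R(h_r)^2-\xi_r\Big)dr .$$

*Proof.* For the exact flow this follows from Lemma S2. For an inexact stage and $\zeta\in C_c^\infty$, the continuity equation gives
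$$\frac d{dt}\int\zeta h\,dq=\frac12\int\big(h\,v\cdot\nabla\zeta-\zeta\,v\cdot\nabla h\big)dq .$$
Let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. The regularity assumptions justify the limit in the time-integrated identity. Using $Lh=-hw^*/2$, we get for almost every $t$
$$\frac{dA}{dt}=-\frac12\int v\cdot\nabla h\,dq=\frac14\int h\,w\,w^*dq-\frac12\int\mathbf e\cdot\nabla h\,dq .$$

We may assume $\xi_t<\infty$. We have $2ww^*\ge(w^*)^2-(w-w^*)^2$ and $\int h(w^*)^2dq=4D(h)$. By Cauchy–Schwarz, $\int h(w-w^*)^2dq\le\|w-w^*\|_{L^4(p)}^2$. Therefore $D=D(h)$ is finite, and
$$\frac14\int hww^*dq\ge\frac D2-\frac18\|w-w^*\|_{L^4(p)}^2 .$$

Next, for $\nu>0$,
$$\int\frac{|\nabla h|^2}{h+\nu}\,dq=-\langle Lh,\log(h+\nu)\rangle\le D^{1/2}\Big(\int h\log^2(h+\nu)\,dq\Big)^{1/2}.$$
Let $\nu\to0$ and use $h\log^2h\le1+h^2$. This gives $\int|\nabla h|^2/h\,dq\le(2D)^{1/2}$. Cauchy–Schwarz and Young's inequality now yield
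$$\frac12\int|\mathbf e||\nabla h|\,dq\le\frac12\|\mathbf e\|_{L^4(p)}(2D)^{1/4}\le\frac D4+\frac12\|\mathbf e\|_{L^4(p)}^{4/3}.$$
Thus $dA/dt\ge D/4-\xi$, and $D\ge R(h)^2$ by Lemma S2. ∎

*Proof of Theorem 5.* We may assume that the right side is finite. Let $p^j$ be the law at the start of stage $j$. Write $h=\sqrt{p^{j+1}/q_j}$, and let $R_j$ denote $R(h)$ computed for the target $q_j$.

For an independent exponential time with mean $\tau_j$ and any $\Phi\ge0$, we have $\mathbb E\int_0^{T_j}\Phi(r)\,dr=\tau_j\,\mathbb E\,\Phi(T_j)$. Hence Lemma S5 gives
$$\mathbb EA(p^{j+1},q_j)\ge\mathbb EA(p^j,q_j)+\frac{\tau_j}4\,\mathbb ER_j^2-\mathbb E\int_0^{T_j}\xi_r\,dr .$$

When the target changes, the definitions of $R_j$ and $\kappa_j$ give
$$\begin{aligned}A(p^{j+1},q_{j+1})&=\int hg_j\,dq_j=c_jA(p^{j+1},q_j)+\int h(g_j-c_j)\,dq_j\\&\ge A(p^{j+1},q_j)-(1-c_j)-\kappa_jR_j .\end{aligned}$$
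Combine the two inequalities using $\tau_jR_j^2/4-\kappa_jR_j\ge-\kappa_j^2/\tau_j$. Summing over $j$ proves the bound.

Finally, $1-c_j=\frac12\|g_j-1\|_{L^2(q_j)}^2\le\delta_j^2/2$. Lemma S2, applied to $g_j-1$, gives $\kappa_j^2\le8\delta_j^2/\gamma_j^2$. With $\tau_j=16/\gamma_j^2$, the summand is at most $\delta_j^2$. ∎

## S.7 Proof of Corollary 6

**(a)** The density $q_j$ is the uniform mixture of the Gaussians $\mathcal N(s_jQa,I)$. If $f$ is $\Gamma$-invariant, then $f$ has the same law under every component, and so does $|\nabla f|$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}_{q_j}f\le\int|\nabla f|^2dq_j .$$

Let $\Pi_\Gamma$ denote averaging over $\Gamma$, which commutes with $P_t=e^{tL_j}$. The operator $P_t(\Pi_\Gamma-\Pi)$ has norm at most $e^{-t}$ on $L^2(q_j)$ and at most $2$ on $L^\infty$. Since $g_j$ is invariant, the proof of Lemma S2 gives $\kappa_j\le\sqrt8\,\delta_j$.

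Put $b=a/N$, so that $|b|\le1$, and let $X\sim\mathcal N(0,I)$. We use $|\sqrt x-1|\le|x-1|$ and the joint convexity of $(x,y)\mapsto(x-y)^4/y^3$ to obtain
$$\delta_j^4\le\int\frac{(q_{j+1}-q_j)^4}{q_j^3}\,dx\le\mathbb E\big(e^{b\cdot X-|b|^2/2}-1\big)^4\le C|b|^4 .$$
Each summand in Theorem 5 is thus at most $C|a|^2/N^2$. The claim follows from $\operatorname{err}\le2(1-A)$.

**(b)** Use the potential of Section S.5 with any fixed $\eta$. The lower bound for direct training follows from Theorem 3, because $q_{\beta_0}$ is bounded below on $\Omega$. By Lemma S4, we can choose $\beta_0$ so that $q_{\beta'}$ has gap $(1-\eta)\beta'$ for all $\beta'\ge\beta_0$.

Let $\beta\ge2\beta_0$, and set
$$\ell=\log(\beta/\beta_0),\qquad N=\lceil C_1\ell^2/\varepsilon\rceil,\qquad\theta=e^{\ell/N}-1,\qquad\beta_j=\beta_0(1+\theta)^j .$$
For a large constant $C_1$, the number $\theta$ is small and comparable to $\ell/N$. Take $q_{\beta_j}$ as the $j$-th target, with $\gamma_j=(1-\eta)\beta_j$ and $\tau_j=16/\gamma_j^2$.

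Under $q_{\beta_j}$, the variable $Y=\beta_jV\ge0$ has fourth moment bounded uniformly in $j$, since $V$ is comparable to $x^2$. Moreover,
$$g_j=\frac{e^{-\theta Y/2}}{(\mathbb Ee^{-\theta Y})^{1/2}},\qquad\text{so}\qquad|g_j-1|\le C\theta\,(Y+\mathbb EY).$$
Hence $\delta_j\le C\theta$. For $C_1$ large enough, Theorem 5 gives
$$\mathbb E\operatorname{err}(\hat p,q_\beta)\le2\sum_j\delta_j^2\le C\ell^2/N\le\varepsilon .$$
The expected training time is
$$\sum_j\tau_j\le C\sum_j(1+\theta)^{-2j}\le C/\theta\le C\varepsilon^{-1}\log\beta .\qquad∎$$
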